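# Rational Closure Is the Easiest Order-Based Defeasible Entailment under Non-Uniform Reductions, with or without Standpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leisegang, Meyer and Rudolph lift ranking-based entailment relations to Defeasible Restricted Standpoint Logic (DRSL). Their complexity analysis covers classes containing $\mathrm P^{\mathrm{NP}}_\parallel$, the class of rational closure, and leaves open whether another ranking, or another order on valuations, could be cheaper. We settle this up to non-uniform reductions. Consider any entailment satisfying the KLM postulates, Inclusion and Classical Preservation. If it is defined by a partial order on valuations, or satisfies Negation Rationality, then it is $\mathrm P^{\mathrm{NP}}_\parallel$-hard under randomised many-one reductions with polynomial advice. Its lifting to DRSL is hard under deterministic reductions with polynomial advice. Neither result needs a complexity-theoretic hypothesis, and the order may depend arbitrarily on the knowledge base. For knowledge bases of size $N$ and any $\gamma<1$, the first result tolerates $O(N^\gamma)$ copies of each valuation, and the second tolerates polynomially many. Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, even $2^{O(N^\gamma)}$ copies do not permit a polynomial-time algorithm with sublogarithmically many SAT calls. With $2^{O(N^2)}$ copies, one call can suffice.

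## 1 Introduction

In the framework of Kraus, Lehmann and Magidor (KLM) [3], a knowledge base consists of conditionals $\alpha\mathrel{|\!\sim}\beta$. Entailment over all preferential models is coNP-complete, but it is monotonic [4]. Most stronger proposals select one order on valuations for each knowledge base. Examples are rational closure [4], lexicographic closure [5], inference from a c-representation [6], system W [7] and disjunctive rational closure [8]. The complexity of such proposals has been determined one system at a time [9].

Leisegang, Meyer and Rudolph [1] instead treat a whole class of entailments. They lift any strategy for selecting a ranking to a logic with standpoint modalities [2, 10], and analyse the complexity of the lifting for classes that contain $\mathrm P^{\mathrm{NP}}_\parallel$. This raises the question of whether any strategy lies below that threshold. One that did would combine a single ordered model with cheaper reasoning than rational closure offers.

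The difficulty is that we know almost nothing about the selected order. It is a model of the knowledge base, but it is chosen after the knowledge base has been seen, possibly so as to defeat our reduction. The following example shows how information can still be extracted from it.

**Example 1.** A shipment consists of $T$ crates. Valid papers for crate $i$ are described by a formula $\psi_i$ over its own atoms. The shipment is released when all crates have valid papers, except possibly the one numbered $e$:
$$\nu=\mathit{released}\wedge\bigwedge_{i\le T}(e=i\vee\psi_i).$$
Let $\zeta$ completely describe one situation in which the shipment is held. The customs office believes $\nu\vee\zeta\mathrel{|\!\sim}\nu$. We know that the formulas other than $\psi_i$ are satisfiable, and ask whether
$$(\nu\wedge e\ne i)\vee\zeta\mathrel{|\!\sim}\nu .$$
If $\psi_i$ is unsatisfiable, this says $\zeta\mathrel{|\!\sim}\nu$ and must be rejected. If $\psi_i$ is satisfiable, preferential entailment still rejects it. An order on valuations, however, has to put some particular $\nu$-valuation below $\zeta$, and that valuation has only one value of $e$. So when all the formulas are satisfiable, the query is accepted for all but at most one $i$. The knowledge base does not reveal which $i$ interests us.

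We develop this observation into lower bounds for all strategies satisfying Inclusion and Classical Preservation, the two conditions assumed in [1].

- Rational closure reduces to every order-based entailment by a randomised reduction with advice (Theorem 1). No form of Rational Monotonicity, syntax independence or computability is assumed.
- Standpoint modalities remove the randomness. They also let the result cover models with polynomially many copies of each valuation (Theorem 2).
- Unless the polynomial hierarchy collapses, subexponentially many copies, or subexponentially many ordered precisifications, still force logarithmically many SAT calls (Theorem 3 and Corollary 3).

Section 2 fixes the background. Section 3 treats propositional entailment and Section 4 treats standpoints. Section 5 discusses earlier work and concludes. Proofs are in the appendix.

## 2 Preliminaries

A *knowledge base* $\Delta$ is a finite set of conditionals $\alpha\mathrel{|\!\sim}\beta$ between Boolean formulas, given together with a finite vocabulary. Its *size* is the length of an encoding of both. A Boolean formula $\alpha$ abbreviates $\neg\alpha\mathrel{|\!\sim}\bot$, and a conjunction of conditionals is identified with its set of conjuncts.

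**Definition 1** [3]. A *preferential interpretation* $\mathcal I=(W,l,<)$ consists of a finite set of states, a map $l$ from states to valuations, and a strict partial order on $W$. We write $\mathcal I\Vdash\alpha\mathrel{|\!\sim}\beta$ if every minimal $\alpha$-state satisfies $\beta$. The *multiplicity* of $\mathcal I$ is the largest number of states with the same label.

A *ranking function* assigns each valuation a rank in $\mathbb N\cup\{\infty\}$, with no gaps among the finite ranks. Its valuations of finite rank, ordered by rank, form an interpretation of multiplicity at most one. We write $\Delta\vDash_P\phi$ if every preferential model of $\Delta$ satisfies $\phi$.

We use three standard facts [3, 4]. Over a finite vocabulary, the sets closed under the KLM postulates are exactly the theories of finite preferential interpretations. The relation $\vDash_P$ is unchanged if only ranking functions are admitted as models. Finally, $\vDash_P$ is coNP-complete.

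**Definition 2.** A *strategy* assigns a preferential interpretation $\mathcal I_\Delta$ to each knowledge base $\Delta$, subject to two conditions [1, 11]:

1. *Inclusion:* $\mathcal I_\Delta\Vdash\Delta$.
2. *Classical Preservation:* for Boolean $\alpha$, $\mathcal I_\Delta\Vdash\alpha$ iff $\Delta\vDash_P\alpha$.

Its *entailment problem* asks, given $\Delta$, $\alpha$ and $\beta$, whether $\mathcal I_\Delta\Vdash\alpha\mathrel{|\!\sim}\beta$. The strategy is *order-based* if each $\mathcal I_\Delta$ has multiplicity at most one. It is a *ranking strategy* if each $\mathcal I_\Delta$ is given by a ranking function.

Every entailment satisfying the KLM postulates and these two conditions thus comes from a strategy.

The class $\mathrm P^{\mathrm{NP}}_\parallel$ consists of the languages decidable in polynomial time with one round of parallel SAT calls, or equivalently with logarithmically many adaptive calls [12]. Rational closure is complete for it [9, 1]. We use the following normal form.

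**Fact 1** (cf. [12]). *Let $A\in\mathrm P^{\mathrm{NP}}_\parallel$. From $x$ one can compute in polynomial time formulas $\varphi_1(x),\dots,\varphi_m(x)$ such that, for some number $v(x)\in\{0,\dots,m\}$,*
$$\varphi_j(x)\text{ is satisfiable}\iff j\le v(x),\qquad x\in A\iff v(x)\text{ is even}.$$
*The number $m$ is even, and both $m$ and the vocabulary depend only on $|x|$.*

To see this, let $v(x)$ be twice the number of satisfiable parallel queries, plus one if $x\notin A$. The condition $v(x)\ge j$ is in NP. One guesses a set of queries with satisfying assignments and computes the value as if exactly these were satisfiable. An incomplete guess can only give a smaller value.

A language $A$ *reduces to $B$ with advice* if there are a polynomial-time function $F$ and strings $a_n$ of polynomial length such that $x\in A$ iff $F(x,a_{|x|})\in B$. It reduces *with advice and error $\varepsilon(n)$* if $F$ may also use random bits and, for every $x$, the equivalence fails with probability at most $\varepsilon(|x|)$.

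These reductions still distinguish coNP from $\mathrm P^{\mathrm{NP}}_\parallel$. If SAT reduces to a coNP problem with advice and error $1/3$, then taking a majority and fixing the random bits gives $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. This collapses the polynomial hierarchy [13].

## 3 Hardness in the Propositional Case

Our results cover more than order-based strategies. An interpretation satisfies *Negation Rationality* if, whenever it satisfies $\alpha\mathrel{|\!\sim}\beta$, it satisfies $\alpha\wedge\xi\mathrel{|\!\sim}\beta$ or $\alpha\wedge\neg\xi\mathrel{|\!\sim}\beta$ for each $\xi$. This is weaker than both Disjunctive Rationality and Rational Monotonicity [4].

**Definition 3.** Let $f\ge1$ be non-decreasing. A strategy is *$f$-bounded* if, for every $\Delta$ of size $N$, the interpretation $\mathcal I_\Delta$ has multiplicity at most $f(N)$ or satisfies Negation Rationality. It is

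- *sublinearly bounded* if one can take $f(N)=O(N^\gamma)$ for some $\gamma<1$;
- *polynomially bounded* if one can take $f$ to be a polynomial;
- *subexponentially bounded* if one can take $f(N)=2^{O(N^\gamma)}$ for some $\gamma<1$.

Order-based strategies are $1$-bounded, as are those that always satisfy Negation Rationality. Our reductions are built from the following knowledge bases.

**Definition 4.** Let $\lambda_1,\dots,\lambda_m$ be satisfiable formulas and let $\lambda_0=\top$. Take fresh atoms encoding a number $\mathit{pos}$ in binary, and define *rungs* $\rho_0,\dots,\rho_{3m}$ as follows.

- $\rho_{3j}$ is $(\mathit{pos}=3j)\wedge\lambda_j$.
- If $3\nmid i$, then $\rho_i$ says that $\mathit{pos}=i$ and that all other atoms are false. It has exactly one model.

The *ladder* on $\lambda_1,\dots,\lambda_m$ is
$$\Delta=\{\rho_i\vee\rho_{i-1}\mathrel{|\!\sim}\rho_i : 1\le i\le 3m\}.$$
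The *probe* of formulas $\chi_1,\dots,\chi_m$ is
$$\alpha=\rho_0\vee\bigvee_{j=1}^m(\rho_{3j}\wedge\chi_j).$$
We write $\mathit{Even}$ for the formula saying that $\mathit{pos}$ is even.

Section 4 needs a variant. A *tag* $\theta$ is a conjunction of literals fixing all atoms in a further set of fresh atoms. In the *ladder with tag $\theta$*, every rung gives these atoms the values prescribed by $\theta$, and the Boolean formula $\theta$ is added to $\Delta$.

A ladder makes rungs with larger indices more typical. Its single-model rungs force a bounded strategy to commit to a few valuations in each $\rho_{3j}$.

**Lemma 1.** *Fix an $f$-bounded strategy and a ladder $\Delta$ of size $N$, possibly tagged. There are sets $C_1,\dots,C_m$, depending only on $\Delta$, where $C_j$ consists of at most $f(N)$ models of $\rho_{3j}$, with the following property. Let $\alpha$ be the probe of any $\chi_1,\dots,\chi_m$, and let $0\le v\le m$. Suppose that*

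1. *$\lambda_j\wedge\chi_j$ is unsatisfiable for all $j>v$, and*
2. *either $v=0$ or every valuation in $C_v$ satisfies $\chi_v$.*

*Then $\mathcal I_\Delta$ has minimal $\alpha$-states, and all of them satisfy $\rho_{3v}$. In particular, $\mathcal I_\Delta\Vdash\alpha\mathrel{|\!\sim}\mathit{Even}$ iff $v$ is even.*

We call the members of $C_j$ *pivots*. A reduction cannot compute them, but it need not. It hides its input $x$ among many decoys and arranges that each pivot in $C_{v(x)}$ contains witnesses for all but one of the strings with value $v(x)$. Only the probe says which string is the real input. The minimax theorem then supplies decoys that disguise every input of a given length.

**Theorem 1.** *Fix any sublinearly bounded strategy. For every $A\in\mathrm P^{\mathrm{NP}}_\parallel$ and every $d\ge1$, the language $A$ reduces to the entailment problem of the strategy with advice and error $n^{-d}$.*

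**Corollary 1.** *Rational closure entailment reduces, with advice and any inverse polynomial error, to the entailment problem of every order-based strategy and of every strategy satisfying Negation Rationality.*

The proof needs only untagged ladders, and these have a ranked model in which all ranks are finite. It therefore also applies to systems defined only on knowledge bases that are consistent in this strong sense.

Unless the polynomial hierarchy collapses, neither boundedness nor Classical Preservation can simply be omitted.

**Proposition 1.**

1. *Some strategy of multiplicity $2^{O(N^2)}$ has its entailment problem in coNP.*
2. *Some assignment of ranking functions satisfies Inclusion, though not Classical Preservation, and has its entailment problem in coNP.*

## 4 Entailment with Standpoints

We recall DRSL in the normal form of [1, 2]. A DRSL knowledge base $\mathcal K$ is a finite set of sharpenings $s\preceq t$ and formulas $\Box_s\phi$ and $\Diamond_s\phi$, where $\phi$ is a conjunction of conditionals. Queries are conjunctions of such modal formulas.

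A *standpoint structure* assigns each standpoint a non-empty set of precisifications, each carrying a preferential interpretation. The universal standpoint $*$ receives all precisifications. The operators $\Box_s$ and $\Diamond_s$ quantify over those of $s$, and $\preceq$ denotes inclusion. We write $\mathcal K\vDash_P\phi$ if $\phi$ holds in every structure satisfying $\mathcal K$.

### 4.1 Lifted Entailment

Let $\preceq^+$ be the least preorder that contains the sharpenings of $\mathcal K$ and has $*$ as a greatest element.

**Definition 5** [1]. Put $\mathcal K_s=\{\phi:\Box_t\phi\in\mathcal K,\ s\preceq^+t\}$ and
$$\mathbf{Prop}(s)=\{\mathcal K_t:t\preceq^+s\}\cup\{\mathcal K_t\cup\{\phi\}:t\preceq^+s,\ \Diamond_t\phi\in\mathcal K\}.$$
All these knowledge bases have the vocabulary of $\mathcal K$. Under the *lifting* of a strategy, $\mathcal K$ entails $\Box_s\phi$ if $\mathcal I_X\Vdash\phi$ for all $X\in\mathbf{Prop}(s)\setminus\{\mathcal K_*\}$. It entails $\Diamond_s\phi$ if this holds for some such $X$. It entails a conjunction if it entails every conjunct.

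The definition is given in [1] for ranking strategies, but it makes sense for all strategies. To handle larger multiplicities, we use several copies of Example 1 side by side.

**Definition 6.** Let $T$ be a power of two and let $\Psi=(\psi_{h,i})$ be a $c\times T$ array of formulas, each written over its own atoms. Let further atoms encode $e=(e_1,\dots,e_c)\in\{1,\dots,T\}^c$. Define
$$\Gamma(\Psi)=\bigwedge_{h,i}(e_h=i\vee\psi_{h,i}).$$
Given $z\in\{1,\dots,T\}^c$, the entries $\psi_{h,z_h}$ are called *hidden*.

**Lemma 2.** *Suppose all entries that are not hidden are satisfiable.*

1. *$\Gamma(\Psi)$ is satisfiable.*
2. *If all hidden entries are unsatisfiable, so is $\Gamma(\Psi)\wedge(e\ne z)$.*
3. *For a fixed set $C$ of valuations and a uniformly random $z$, all members of $C$ satisfy $e\ne z$ with probability at least $1-|C|/T^c$.*

These arrays yield tests that are much more likely to accept a satisfiable formula than an unsatisfiable one. A diamond takes a disjunction of such tests, each run in its own precisification. A conjunction of diamonds then eliminates all errors.

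**Theorem 2.** *For every polynomially bounded strategy, every language in $\mathrm P^{\mathrm{NP}}_\parallel$ reduces with advice, deterministically and without error, to entailment under the lifting of that strategy.*

Lifted rational closure lies in $\mathrm P^{\mathrm{NP}}_\parallel$ [1, Theorem 5]. Up to advice, the threshold in that theorem is therefore forced.

**Corollary 2.** *Lifted rational closure reduces with advice to the lifting of every ranking strategy. Any class that is closed under reductions with advice and contains one such lifting contains $\mathrm P^{\mathrm{NP}}_\parallel$.*

The advice in Theorem 2 cannot be avoided.

**Proposition 2.** *If $\mathrm{NP}\ne\mathrm{coNP}$, there is a ranking strategy whose lifting is not even NP-hard under ordinary polynomial-time many-one reductions.*

### 4.2 Structures with Many Precisifications

The lifting builds only the precisifications named in the knowledge base, following the closed world assumption for standpoints of [1]. At the other extreme, quantifying over all models gives a coNP problem. One might hope that a moderate number of extra precisifications would already recover this lower complexity. We show that subexponentially many do not.

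Fix an encoding of formulas over $n$ atoms by strings of $n$ bits, with padding allowed.

**Lemma 3.** *Suppose $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. For every $d$ and infinitely many $n$, there are distributions $D_0$ on unsatisfiable and $D_1$ on satisfiable $n$-bit formulas such that every nondeterministic circuit $Q$ of size at most $n^d$ satisfies*
$$\Pr_{D_1}[Q\text{ accepts}]\ \ge\ \Pr_{D_0}[Q\text{ accepts}]-n^{-d}.$$

We replace hidden entries drawn from $D_0$ by entries drawn from $D_1$, one rung at a time. By Lemma 1, the likely answer to the query changes at every step. By Lemma 3, an algorithm can follow these changes only if its sequence of oracle answers keeps increasing on average.

**Theorem 3.** *Suppose $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$. Then no subexponentially bounded strategy has an entailment problem decidable in polynomial time with $o(\log L)$ adaptive SAT calls on inputs of length $L$. In particular, no such problem lies in coNP or at any level of the Boolean hierarchy.*

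This applies also to DRSL entailments that are not liftings.

**Corollary 3.** *Suppose $\mathrm{coNP}\not\subseteq\mathrm{NP/poly}$ and $\gamma<1$. Assign to each DRSL knowledge base $\mathcal K$ of size $N$ a model $M_{\mathcal K}$ with $2^{O(N^\gamma)}$ precisifications, each of multiplicity at most one. Assume that, for Boolean $\alpha$, $M_{\mathcal K}\Vdash\Box_s\alpha$ iff $\mathcal K\vDash_P\Box_s\alpha$. Then whether $M_{\mathcal K}\Vdash\Box_s(\alpha\mathrel{|\!\sim}\beta)$ cannot be decided in polynomial time with sublogarithmically many SAT calls.*

## 5 Related Work and Conclusions

Orders on valuations as a semantics for non-monotonic reasoning go back to Shoham [14], and states with repeated labels to Kraus et al. [3]. Eiter and Lukasiewicz [9] prove completeness results for many individual entailments. Casini et al. [11] give an algorithm for the whole class of ranking strategies, and [1, 2, 15] transfer propositional algorithms to standpoint logics. For several named systems our lower bound is thus already known, with uniform reductions. What is new is that it holds for all order-based strategies. The closest general bound we know is for belief revision, where weak postulates force both NP-hardness and coNP-hardness (see Nebel [16]). By Proposition 2, even the analogue of that statement fails here for uniform reductions, unless $\mathrm{NP}=\mathrm{coNP}$.

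Our proofs borrow several ideas from complexity theory. Advice arguments against selectors are due to Ko [17], and were applied to the selection of satisfying assignments by Hemaspaandra et al. [18]. Controlling omitted witnesses by known counts, and hiding an instance among samples, come from Feigenbaum and Fortnow [19] and from Bogdanov and Trevisan [20]. Choosing the disguise by minimax follows Drucker [21]. The amplification in Theorem 2 is in the style of Ajtai [22]. Theorem 3 belongs to the tradition of Kadin [23] and uses Krentel's ordering of oracle answers [24].

We have shown that, given Inclusion and Classical Preservation, committing to an order on valuations already costs as much as rational closure, up to non-uniform reductions that are randomised in the propositional case. The cost does not depend on minimising ranks or on Rational Monotonicity. We do not know whether Theorem 1 can be made deterministic, or extended to polynomial multiplicity, without the help of standpoints.

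## A Proofs of Results in Section 3

Throughout the appendix, input lengths are assumed to be sufficiently large. A reduction handles the finitely many shorter inputs by a table.

**Proof of Lemma 1.** Identify formulas with their sets of models. Write $X\sqsubset Y$ if every state of $\mathcal I_\Delta$ labelled in $Y$ has a smaller state labelled in $X$. This relation is transitive. Since $\mathcal I_\Delta$ is finite, for disjoint $X$ and $Y$ we have $X\sqsubset Y$ iff $\mathcal I_\Delta\Vdash X\vee Y\mathrel{|\!\sim}X$. Inclusion therefore gives
$$\rho_{3m}\sqsubset\rho_{3m-1}\sqsubset\dots\sqsubset\rho_0 .$$

Give the models of $\rho_i$ rank $3m-i$. Give valuations violating the tag, if there is one, rank $\infty$, and give all others rank $0$. The rungs are satisfiable and pairwise disjoint, so this is a model of $\Delta$. By Classical Preservation, every model of a rung labels a state of $\mathcal I_\Delta$.

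Fix $j\ge1$ and put $B=\rho_{3j-1}$ and $B'=\rho_{3j-2}$. We find $C_j\subseteq\rho_{3j}$ with $|C_j|\le f(N)$ and $C_j\sqsubset B'$.

*Case 1: the multiplicity is at most $f(N)$.* At most $f(N)$ states satisfy $B$. Choose a smaller $\rho_{3j}$-state for each, and let $C_j$ be the set of labels of the chosen states. Then $C_j\sqsubset B\sqsubset B'$.

*Case 2: Negation Rationality holds.* Choose an inclusion-minimal $X\subseteq\rho_{3j}$ with $X\sqsubset B$. Some state satisfies $B$, so there is some $u\in X$. The interpretation satisfies $X\vee B\vee B'\mathrel{|\!\sim}X$. Splitting the antecedent by $\xi=\{u\}\cup B'$ gives $\{u\}\sqsubset B'$ or $X\setminus\{u\}\sqsubset B$. Minimality excludes the latter. Take $C_j=\{u\}$.

In both cases, transitivity gives $C_j\sqsubset\rho_{3i}$ for all $i<j$.

Now assume conditions 1 and 2. Some state satisfies $\rho_0$, so minimal $\alpha$-states exist. By condition 1, every $\alpha$-state satisfies $\rho_{3i}$ for some $i\le v$. If $i<v$, it has a smaller state labelled in $C_v$, which is an $\alpha$-state by condition 2. Hence every minimal $\alpha$-state satisfies $\rho_{3v}$. ∎

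**Proof of Theorem 1.** Take $m$, $\varphi_j$ and $v$ from Fact 1 for inputs of length $n$. Let $T=n^r$, where the constant $r$ is chosen below.

*The instances.* A *context* consists of a position $p\in\{1,\dots,T\}$ and decoys $y_i\in\{0,1\}^n$ for $i\ne p$. It determines the numbers
$$t_j=|\{i\ne p:v(y_i)\ge j\}|\qquad(1\le j\le m).$$
Given $x$, put $y_p=x$ and $y=(y_1,\dots,y_T)$. With new atoms $a_1,\dots,a_T$, define
$$\lambda_j=\mathrm{AtLeast}_{t_j}(a_1,\dots,a_T)\wedge\bigwedge_{i=1}^T\bigl(a_i\to\varphi_j(y_i)^{(i)}\bigr),\qquad\chi_j=a_p .$$
The superscript $(i)$ means that the formula is written over the $i$-th disjoint copy of its vocabulary. The formula $\mathrm{AtLeast}_t$ uses auxiliary atoms to store the partial sums of the $a_i$ in binary, and says that the total is at least $t$. It has size $T(\log T)^{O(1)}$.

Each $\lambda_j$ is satisfiable: make $a_i$ true exactly for the decoys counted by $t_j$. Let $\Delta$ be the ladder on the $\lambda_j$, and let $\alpha$ be the probe of the $\chi_j$. The instance is $(\Delta,\ \alpha\mathrel{|\!\sim}\mathit{Even})$. It is computable in polynomial time from $x$, the context and the numbers $t_j$.

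There is a constant $b$, independent of $r$, such that for large $n$ we have $m\le n^b$ and $\Delta$ has size at most $n^{r+b}$. Put $w=f(n^{r+b})=O(n^{\gamma(r+b)})$. Since $\gamma<1$, we can choose $r$ so that
$$mw/T\le n^{-d}/2 .$$

*When an instance can be wrong.* Write $v=v(x)$. For $j>v$ the formula $\lambda_j\wedge a_p$ implies a copy of $\varphi_j(x)$, so it is unsatisfiable. By Lemma 1, the instance has the correct answer unless $v\ge1$ and some pivot in $C_v$ makes $a_p$ false.

Observe that
$$t_j=|\{i\le T:v(y_i)\ge j\}|-\begin{cases}1&\text{if }j\le v,\\0&\text{otherwise.}\end{cases}$$
Thus $\Delta$, as a syntactic object, depends only on $y$ and $v$, and not otherwise on $p$. The same holds for $C_v$.

Exactly $t_v+1$ positions have $v(y_i)\ge v$. A model of $\lambda_v$ makes $a_i$ true only at such positions, and does so at $t_v$ or more of them. Each pivot therefore makes $a_i$ false for at most one position with $v(y_i)=v$.

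Consequently, for fixed $y$ and each $v\in\{1,\dots,m\}$, at most $w$ choices of $p$ with $v(y_p)=v$ give a wrong answer. For fixed $y$, at most $mw$ of the $T$ choices of $p$ are wrong in total.

*Choosing the decoys.* Let $D$ be any distribution on $\{0,1\}^n$. Draw $x$ and all decoys independently from $D$, and draw $p$ uniformly. The context is independent of $x$. Moreover, $y$ has distribution $D^T$ and is independent of $p$. By the preceding count, the error probability is at most $mw/T$.

Consider the finite zero-sum game in which one player chooses $x$, the other chooses a context, and the payoff is $1$ if the instance is wrong and $0$ otherwise. We have shown that every mixed choice of $x$ has a reply with payoff at most $n^{-d}/2$. By the minimax theorem, one distribution on contexts has error at most $n^{-d}/2$ for every $x$.

Sample $S$ contexts from it, where $S$ is the least power of two with $S\ge4n^{2d+1}$. By Hoeffding's inequality, the probability that more than a fraction $n^{-d}$ of them are wrong on a given $x$ is at most $\exp(-2n)<2^{-n}$. Hence some sample is good for all $x$. That sample, together with its numbers $t_j$, is the advice. The reduction picks one of its contexts uniformly and outputs the corresponding instance. ∎

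Corollary 1 follows because rational closure entailment lies in $\mathrm P^{\mathrm{NP}}_\parallel$.

**Proof of Proposition 1.** (1) Let $\Delta$ have $k$ conditionals and $n$ atoms. Let $\mathcal I_\Delta$ be the disjoint union of all ranked models of $\Delta$ with at most $k+1$ valuations of finite rank. There are at most $((k+1)2^n+1)^{k+1}=2^{O(N^2)}$ of them, which bounds the multiplicity. The union satisfies a conditional iff every component does.

If $\Delta\nvDash_P\alpha\mathrel{|\!\sim}\beta$, take a ranked countermodel. Keep one minimal $\alpha$-valuation that violates $\beta$. For each conditional in $\Delta$ whose antecedent has finite rank, also keep one minimal model of that antecedent. Give all other valuations rank $\infty$ and close the gaps between ranks.

The result still satisfies $\Delta$, because the minimal models of each antecedent were already minimal before. It still refutes $\alpha\mathrel{|\!\sim}\beta$, and it is a component of $\mathcal I_\Delta$. So $\mathcal I_\Delta$ satisfies exactly the preferential consequences of $\Delta$. This gives Inclusion, Classical Preservation and membership in coNP.

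(2) Give rank $0$ to the valuations satisfying all material implications corresponding to $\Delta$, and rank $\infty$ to the others. Inclusion holds, and entailment is classical consequence from these implications. Classical Preservation fails for $\Delta=\{\top\mathrel{|\!\sim}a\}$, which now entails the atom $a$. ∎

## B Proofs of Results in Section 4

### B.1 Section 4.1

**Proof of Lemma 2.** For (1), set $e=z$ and satisfy each entry that is not hidden. For (2), an unsatisfiable entry $\psi_{h,z_h}$ forces $e_h=z_h$. For (3), each valuation fixes one value of $e$, which equals $z$ with probability $T^{-c}$. ∎

**Proof of Theorem 2.** Let $f(N)=O(N^k)$ for an integer $k\ge1$, and put $c=k+1$. We first express the satisfiability of $n$-bit formulas as a conjunction of disjunctions of propositional entailments.

Use $c\times T$ arrays of $n$-bit formulas, where $T$ is the least power of two with $T\ge n^r$. Fix one vocabulary consisting of the atoms of $\Gamma$, those of $\mathit{pos}$, and $n$ tag atoms. A tagged ladder on the single formula $\lambda_1=\Gamma(\Psi)$ has size at most $Tn^b$ for large $n$, with $b$ independent of $r$. Choose $r>bk$. Then $f(Tn^b)/T^c=O(n^{bk}/T)$, which is at most $1/2$ for large $n$.

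*Step 1: tests.* Fix a tag $\theta$, and consider pairs $(\Psi,z)$ in which all entries that are not hidden are satisfiable. Call such a pair *accepted* if $\mathcal I_\Delta\Vdash\alpha\mathrel{|\!\sim}\neg\mathit{Even}$, where $\Delta$ is the ladder on $\Gamma(\Psi)$ with tag $\theta$, and $\alpha$ is the probe of $\chi_1=(e\ne z)$.

A *test* specifies $z$ and all entries except one hidden entry. It accepts a formula $\varphi$ if inserting $\varphi$ in the free place gives an accepted pair.

Put $R=8n$ and $\delta=R^{-c}/2$. Let $D_0$ and $D_1$ be arbitrary distributions on unsatisfiable and satisfiable $n$-bit formulas, respectively. We claim that some test $Q$ has
$$\Pr_{D_1}[Q\text{ accepts}]-R\cdot\Pr_{D_0}[Q\text{ accepts}]\ \ge\ \delta. \tag{1}$$

For $0\le h\le c$, draw $z$ uniformly, the hidden entries in rows after $h$ from $D_0$, and all other entries from $D_1$, independently. Let $p_h$ be the probability of acceptance.

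Lemma 2(2) and Lemma 1 with $v=0$ give $p_0=0$. For $h=c$, the array is independent of $z$, and hence so is the pivot set $C_1$. Lemma 2(3) and Lemma 1 with $v=1$ give $p_c\ge1/2$.

If $p_h-Rp_{h-1}<\delta$ held for all $h$, we would have $p_c<\delta(1+R+\dots+R^{c-1})<1/2$. So $p_h-Rp_{h-1}\ge\delta$ for some $h$. These two experiments differ only in the hidden entry of row $h$. By averaging, some way of fixing everything else gives (1).

Apply the minimax theorem to the game in which one player chooses a test, the other chooses a satisfiable and an unsatisfiable formula, and the payoff is the left side of (1). Only the two marginals of the second player's mixed strategy matter. We obtain a distribution on tests whose acceptance probabilities $P_\theta$ satisfy
$$P_\theta(\varphi)-R\,P_\theta(\varphi')\ge\delta$$
for all satisfiable $\varphi$ and unsatisfiable $\varphi'$. Let $\eta_\theta\in[\delta,1]$ be the least value of $P_\theta$ on satisfiable formulas. Then $P_\theta\le\eta_\theta/R$ on unsatisfiable formulas.

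*Step 2: eliminating errors.* Choose $n+2$ disjoint groups of tags such that the $\eta_\theta$ in each group sum to a number in $[3n,3n+1]$. This takes at most $(n+2)(3n+1)/\delta$ tags. That number is polynomial in $n$, so at least two of the $2^n$ tags remain unused. Draw one test for each used tag, independently.

For a satisfiable formula, the probability that a given group has no accepting test is at most $\exp(-3n)$. For an unsatisfiable formula, the probability that a given group has an accepting test is at most $(3n+1)/R\le1/2$. Since
$$2^n(n+2)\exp(-3n)+2^n2^{-(n+2)}<1,$$
some choice of tests satisfies, for all $n$-bit $\varphi$,
$$\varphi\text{ is satisfiable}\iff\text{every group contains a test accepting }\varphi. \tag{2}$$
These tests are the advice.

Unsatisfiability is also an entailment. For an unused tag $\theta_0$, and $\varphi$ written without tag atoms, Classical Preservation gives $\mathcal I_{\{\theta_0\}}\Vdash\varphi\mathrel{|\!\sim}\bot$ iff $\varphi$ is unsatisfiable.

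*Step 3: the DRSL instance.* Let $A\in\mathrm P^{\mathrm{NP}}_\parallel$. Pad the formulas of Fact 1 to a common length $n$ that depends only on $|x|$. Then $x\in A$ iff, for every odd $j<m$, either $\varphi_j(x)$ is unsatisfiable or $\varphi_{j+1}(x)$ is satisfiable.

By (2), this is a conjunction of polynomially many clauses $G$, one for each odd $j$ and each group. A clause is a disjunction of polynomially many statements
$$\mathcal I_{\Delta_{G,\theta}}\Vdash\alpha_{G,\theta}\mathrel{|\!\sim}\beta_{G,\theta},$$
where $\theta$ ranges over $\theta_0$ and the tags of the group, and $\theta\in\Delta_{G,\theta}$.

Introduce standpoints $s_G$ and $s_{G,\theta}$. Let $\mathcal K$ contain $s_{G,\theta}\preceq s_G$, and $\Box_{s_{G,\theta}}\phi$ for every $\phi\in\Delta_{G,\theta}$. Then $\mathbf{Prop}(s_G)$ consists of the $\Delta_{G,\theta}$ and the empty knowledge base. With disjunctions ranging over the tags of $G$, put
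$$\theta_G=\bigvee_\theta\theta,\qquad\alpha_G=\bigvee_\theta(\theta\wedge\alpha_{G,\theta}),\qquad\beta_G=\bigvee_\theta(\theta\wedge\beta_{G,\theta}).$$
The query is
$$\bigwedge_G\Diamond_{s_G}\bigl(\theta_G\wedge(\alpha_G\mathrel{|\!\sim}\beta_G)\bigr).$$

The formula $\theta_G$ is not a tautology. By Classical Preservation, the empty knowledge base cannot witness a diamond, whether or not it is discarded as $\mathcal K_*$.

By Inclusion, every state of $\mathcal I_{\Delta_{G,\theta}}$ satisfies $\theta$, and hence no other tag. In that interpretation, the formula under the diamond holds iff $\alpha_{G,\theta}\mathrel{|\!\sim}\beta_{G,\theta}$ does. So each diamond expresses its clause, and $\mathcal K$ entails the query iff $x\in A$. The instance is computable in polynomial time from $x$ and the advice. ∎

Corollary 2 follows because ranking strategies are $1$-bounded.

**Proof of Proposition 2.** Call a ranked model of $\Delta$ *admissible* if it satisfies Classical Preservation for $\Delta$. Equivalently, it gives finite rank to every valuation that has finite rank in some ranked model of $\Delta$.

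Given ranked models $r$ and $r'$, place the valuations of finite rank in $r$ first, in their $r$-order. Follow them by the remaining valuations of finite rank in $r'$, in their $r'$-order. Every valuation of finite rank violating a conditional of $\Delta$ still has a lower one satisfying its antecedent and consequent, so the result is a model. Stacking all ranked models in this way gives an admissible one, and any conditional refuted by the first model remains refuted. Hence some admissible model refutes a conditional $\phi$ iff $\Delta\nvDash_P\phi$.

Enumerate the polynomial-time functions $F_1,F_2,\dots$. At each stage, admissible rankings have been fixed for finitely many knowledge bases, each with its vocabulary. At stage $i$, let $A_i$ be the set of $x$ such that $F_i(x)$ is a positive instance of the lifting of *every* ranking strategy extending the choices made so far.

We show that $A_i\in\mathrm{coNP}$. Call a conditional $\phi$ *refutable for $X$* if either the ranking for $X$ has been fixed and refutes $\phi$, or it has not been fixed and $X\nvDash_P\phi$. This condition is in NP, since the fixed rankings form a finite table.

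Rankings for distinct knowledge bases can be chosen independently. Thus some extension rejects $\Box_s\phi$ iff some $X\in\mathbf{Prop}(s)\setminus\{\mathcal K_*\}$ has a refutable conjunct of $\phi$. Some extension rejects $\Diamond_s\phi$ iff every such $X$ has one. Some extension rejects a query iff some extension rejects one of its conjuncts. So the complement of $A_i$ is in NP.

Since $\mathrm{NP}\ne\mathrm{coNP}$, we have $A_i\ne\mathrm{SAT}$. If some $x\in A_i$ is not in SAT, then $F_i$ fails for every extension. Otherwise choose $x\in\mathrm{SAT}\setminus A_i$ and fix finitely many further rankings so that $F_i(x)$ is not a positive instance.

After all stages, assign arbitrary admissible rankings to the remaining knowledge bases. No $F_i$ reduces SAT to the lifting of the resulting strategy. ∎

### B.2 Section 4.2

**Proof of Lemma 3.** Suppose that, for some $d$ and all large $n$, no such pair of distributions exists. By the minimax theorem, there is a distribution on nondeterministic circuits of size at most $n^d$ whose acceptance probability on every unsatisfiable formula exceeds that on every satisfiable formula by at least $n^{-d}$.

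By Hoeffding's inequality and a union bound, some sample of $O(n^{2d+1})$ circuits approximates all these probabilities to within $n^{-d}/3$. For a suitable $t$, a formula is then unsatisfiable iff at least $t$ of the sampled circuits accept it. This condition has a nondeterministic circuit of polynomial size, so $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. ∎

**Proof of Theorem 3.** Suppose that such an algorithm exists.

*The instances.* Put $c=n^r$. Given $c\times2$ arrays $\Psi_1,\dots,\Psi_n$ of $n$-bit formulas and vectors $z_1,\dots,z_n\in\{1,2\}^c$, form the ladder $\Delta$ on the formulas $\lambda_j=\Gamma(\Psi_j)$. Let $\alpha$ be the probe of the formulas $\chi_j=(e\ne z_j)$. The instance is $(\Delta,\ \alpha\mathrel{|\!\sim}\mathit{Even})$.

For large $n$ its length is between $n$ and $n^{r+b}$, with $b$ independent of $r$. Choose $r$ with $\gamma(r+b)<r$. Then $f(n^{r+b})2^{-c}\le1/4$ for large $n$.

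On these instances the algorithm makes $o(\log n)$ calls. By adding calls on an unsatisfiable formula, we may assume that it makes exactly $q=\lfloor\log_2n\rfloor-2$ calls. Thus $2^q\le n/4$.

*Two quantities with NP certificates.* Read each $u\in\{0,1\}^q$ as a binary number whose first bit is the most significant. Simulate the algorithm with oracle answers $u$, cutting it off with output $0$ if it exceeds its time or call bound. Let $o_u\in\{0,1\}$ be the output. Call $u$ *sound* if every call answered positively is on a satisfiable formula.

The true answer sequence $\kappa$ is the largest sound one. Indeed, a larger $u$ first differs from $\kappa$ by answering an unsatisfiable query positively. Let $o=o_\kappa$ be the true output. Then
$$\kappa+o=\max_{u\text{ sound}}(u+o_u),\qquad\kappa+1-o=\max_{u\text{ sound}}(u+1-o_u).$$
Let $H$ be either of these quantities. It takes values in $\{0,\dots,2^q\}$.

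Fix $a$, the vectors $z_j$, and all array entries but one. The condition $H\ge a$ is then recognised by a nondeterministic circuit in the remaining entry, which guesses $u$ and satisfying assignments for the calls it answers positively. The size of this circuit is bounded by a fixed polynomial in $n$. Choose $d\ge r+1$ so that $n^d$ exceeds this polynomial. Take a large $n$ and distributions $D_0,D_1$ from Lemma 3.

*The hybrid argument.* For $0\le v\le n$, let $\mathbb E_v$ denote expectation in the following experiment. The $z_j$ are independent and uniform. The hidden entries of $\Psi_j$ for $j>v$ are drawn from $D_0$, and all other entries are drawn from $D_1$, independently.

By Lemma 2, every $\lambda_j$ is satisfiable and condition 1 of Lemma 1 holds. For $v\ge1$, all entries of $\Psi_v$ come from $D_1$, so $z_v$ is independent of $\Delta$ and hence of $C_v$. By Lemma 2(3), condition 2 of Lemma 1 holds with probability at least $3/4$. Therefore $\mathbb E_v[o]\ge3/4$ for even $v$ and $\mathbb E_v[o]\le1/4$ for odd $v$.

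Experiment $v$ is obtained from experiment $v-1$ by switching $c$ entries from $D_0$ to $D_1$. Switch them one at a time, conditioning on everything else, and apply Lemma 3 to each term of $\mathbb E[H]=\sum_{a=1}^{2^q}\Pr[H\ge a]$. This gives
$$\mathbb E_v[H]\ \ge\ \mathbb E_{v-1}[H]-2^qc\,n^{-d}\ \ge\ \mathbb E_{v-1}[H]-\tfrac14 .$$
Using both choices of $H$, we obtain
$$\tfrac12\ \le\ \bigl|\mathbb E_v[o]-\mathbb E_{v-1}[o]\bigr|\ \le\ \mathbb E_v[\kappa]-\mathbb E_{v-1}[\kappa]+\tfrac14 .$$
Summing over $v=1,\dots,n$ yields $\mathbb E_n[\kappa]\ge n/4$. This contradicts $\kappa<2^q\le n/4$.

The last sentence of the theorem follows because each problem in the Boolean hierarchy is decidable with a constant number of SAT calls. ∎

**Proof of Corollary 3.** Given $\Delta$, put $\mathcal K=\{\Box_s\phi:\phi\in\Delta\}$. Let $\mathcal I_\Delta$ be the disjoint union of the interpretations at the precisifications of $s$ in $M_{\mathcal K}$. Then $\mathcal I_\Delta\Vdash\phi$ iff $M_{\mathcal K}\Vdash\Box_s\phi$, so Inclusion holds.

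We have $\mathcal K\vDash_P\Box_s\alpha$ iff $\Delta\vDash_P\alpha$ [1, Proposition 1], so Classical Preservation holds too. The multiplicity of $\mathcal I_\Delta$ is at most the number of precisifications, and the size of $\mathcal K$ is linear in that of $\Delta$. We have thus defined a subexponentially bounded strategy, and Theorem 3 applies. ∎
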